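\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Ahpatron Revisited: A Short Proof of the Mistake Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the mistake bound of Ahpatron, the budgeted online kernel learning algorithm of Liao, Li, Liao, Hu, and Dang (2024). Their proof works out how each removal of examples perturbs a gradient step. We show that this perturbation analysis is unnecessary. After a removal, the entire squared distance to the competitor can be charged to the examples just removed. The textbook Perceptron argument then gives the theorem, for the same algorithm and with the same constants and negative terms. The same charging argument shows that Perceptron with restarts competes with every hypothesis of norm below $\sqrt{B+1}$ on a budget $B$, which is the largest possible range.
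\end{abstract}

\section{Introduction}

Online kernel methods learn a classifier from a stream of examples $(\mathbf{x}_t,y_t)$, $t=1,\ldots,T$, with labels $y_t\in\{-1,1\}$. The hypothesis $f_t$ used at round $t$ lies in a reproducing kernel Hilbert space (RKHS) $\mathcal{H}$. It is represented by a collection $S_t$ of past examples, called the \textit{active set}. As $S_t$ can grow with every update, budgeted algorithms enforce $|S_t|\leq B$.

Let $M_T$ be the set of rounds with a wrong prediction, and let $L_T(f)$ be the cumulative hinge loss of a competitor $f$ with $\|f\|\leq U$. Forgetron \citep{Dekel2005} bounds $|M_T|$ by $O(L_T(f)+\|f\|^2)$ when $U$ is of order $\sqrt{B/\ln B}$, and its authors asked whether the logarithm is necessary. RBP \citep{CesaBianchi2006} allows $U$ of order $\sqrt{B}$, with a bound in expectation. \citet{Liao2024} gave a deterministic answer. For $U\leq\sqrt{B}/4$, their algorithm Ahpatron satisfies
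\[
|M_T|\leq L_T(f)+O\left(\frac{U}{\sqrt{B}}L_T(f)+\frac{\sqrt{B}}{U}\|f\|^2\right).
\]

The technical part of their proof concerns the rounds on which the budget is full. On such a round, Ahpatron predicts with $f_t$, compresses it to a hypothesis $\bar f_t$, and takes its step from $\bar f_t$. The prediction and the step thus involve different hypotheses, which produces several error terms in $f_t-\bar f_t$. In this paper, we give a proof that never compares these two hypotheses.

\subsection{Main Results}

\subsubsection*{Mistake Bound of Ahpatron}

We prove the main theorem of \citet[Theorem 4]{Liao2024} in full; it is Theorem~\ref{thm:main} below. Our proof adds one observation to the classical analysis of Perceptron. If $\lambda$ is the learning rate, then right after a removal
\[
\|f_{t+1}-f\|^2\leq(1.8U)^2=3.24\lambda^2\cdot\frac{B}{2},
\]
and $B/2$ is the number of examples removed. We may therefore analyze every update as a plain Perceptron step, provided that we pay $3.24\lambda^2$ for each removed example.

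\subsubsection*{The Full Range of $U$}

The same argument applies to the Perceptron that restarts whenever its budget overflows. For any $\rho\in(0,1)$ and $\|f\|\leq\rho\sqrt{B+1}$, it gives
\[
|M_T|\leq\frac{1}{1-\rho}\left(L_T(f)+\frac{\|f\|^2}{2\rho}\right).
\]

\subsection{Related Work}

The closest work is \citet{Liao2024}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. From it we keep the use of low-confidence rounds to obtain negative terms, and the final distinction between runs with and without a removal. Telescoping the squared distance to a competitor is standard for Perceptron and for projected online gradient descent \citep{Zinkevich2003}. \citet{Sutskever2009} simplified the analyses of Forgetron and RBP by viewing them as gradient descent with inexact gradients. Our simplification is of a different kind, since we do not measure the error of a step.

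Halving the active set goes back to POMDR \citep{Li2023}. That algorithm removes examples after its step and then resets its learning rate, so it already treats a removal as a fresh start. \citet{Li2024} use halving for online kernel selection. They bound the number of removals and track the change in squared distance caused by each one. They also discuss restarts, and note that a restart increases the squared distance by at most $U^2$. Both papers prove regret bounds for algorithms other than Ahpatron. Spreading the cost of an occasional rebuilding over earlier insertions is the usual idea of amortized analysis \citep{Tarjan1985}.

\section{Problem Setting and Preliminaries}

\subsection{Notations}

Let $\kappa$ be a positive semidefinite kernel on $\mathcal{X}$ with $\kappa(\mathbf{x},\mathbf{x})\leq 1$ for all $\mathbf{x}$. Its RKHS $\mathcal{H}$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Write $[T]=\{1,\ldots,T\}$ and $\mathcal{I}_T=\{(\mathbf{x}_t,y_t)\}_{t\in[T]}$. We set $z_t=y_t\kappa(\mathbf{x}_t,\cdot)$, so that $\|z_t\|\leq1$ and $\langle f,z_t\rangle=y_tf(\mathbf{x}_t)$. The hinge losses are
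\[
\ell_t(f)=\max\{0,1-y_tf(\mathbf{x}_t)\},\qquad L_T(f)=\sum_{t=1}^T\ell_t(f).
\]
For $U>0$, let $\mathbb{H}=\{f\in\mathcal{H}:\|f\|\leq U\}$ and let $\mathrm{Proj}_{\mathbb{H}}$ be the projection onto this ball. Since $\mathbb{H}$ is closed and convex, projecting does not increase the distance to any $f\in\mathbb{H}$.

\subsection{Budgeted Online Kernel Learning}

At round $t$, the learner holds an active set $S_t$ of at most $B$ past examples, indexed by their rounds, and a hypothesis $f_t\in\mathrm{span}\{\kappa(\mathbf{x},\cdot):(\mathbf{x},y)\in S_t\}$. It receives $\mathbf{x}_t$, predicts $\hat y_t=\mathrm{sign}(f_t(\mathbf{x}_t))$, and observes $y_t$. Here $\mathrm{sign}(0)$ is any fixed label. We seek bounds on the size of $M_T=\{t\in[T]:\hat y_t\neq y_t\}$ that hold for every sequence $\mathcal{I}_T$ and every $f\in\mathbb{H}$.

\section{Ahpatron}

We recall the algorithm of \citet{Liao2024}. Its parameters are an even budget $B$, a radius $U$, a learning rate $\lambda>0$, a margin parameter $\varepsilon\in(0,1)$, a regularization parameter $\eta>0$, and scaling factors $c_t\in(0,1]$. It starts from $f_1=0$ and $S_1=\emptyset$.

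If $y_tf_t(\mathbf{x}_t)\geq1-\varepsilon$, nothing changes. Otherwise $t$ is an \textit{update round}, and two steps are executed.
\begin{enumerate}
\item \textbf{Budget maintenance.} If $|S_t|<B$, set $\bar f_t=f_t$. If $|S_t|=B$, write $f_t=f_{t,1}+f_{t,2}$, where $f_{t,1}$ consists of the $B/2$ terms whose coefficients are smallest in absolute value, and remove the examples of $f_{t,1}$. Let $\hat f_{t,1}$ minimize $\|g-f_{t,1}\|^2+\eta\|\bm\theta\|_2^2$ over all combinations $g=\sum_i\theta_i\kappa(\mathbf{x}_i,\cdot)$ of the remaining examples. Rescale $f_{t,2}+\hat f_{t,1}$ to have norm $c_tU$, and call the result $\bar f_t$. (If the sum is zero, any combination of the remaining examples with norm at most $c_tU$ will do.)
\item \textbf{Update.} Store $(\mathbf{x}_t,y_t)$ and set
\begin{equation}\label{eq:update}
f_{t+1}=\mathrm{Proj}_{\mathbb{H}}\left(\bar f_t+\lambda z_t\right).
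\end{equation}
\end{enumerate}
The update rounds form the disjoint union of
\[
M'_T=\{t\in[T]:y_tf_t(\mathbf{x}_t)\leq0\}
\quad\text{and}\quad
N_T=\{t\in[T]:0<y_tf_t(\mathbf{x}_t)<1-\varepsilon\},
\]
and $M_T\subseteq M'_T$. We denote by $r_t\in\{0,B/2\}$ the number of examples removed at round $t$.

\section{Theoretical Analysis}

Lemma~\ref{lem:charge} compares an update of Ahpatron with the plain step $f_t+\lambda z_t$. Complete proofs of all results are in the appendix.

\begin{lemma}\label{lem:charge}
Suppose that $c_t=0.6$, $\lambda=\sqrt{2}U/\sqrt{B}$ and $B\geq50$. For every $f\in\mathbb{H}$ and every update round $t$,
\[
\|f_{t+1}-f\|^2\leq\|f_t+\lambda z_t-f\|^2+3.24\lambda^2r_t.
\]
\end{lemma}

On any given round, one of the two terms on the right suffices by itself: the first when nothing is removed, and the second otherwise. Summing the lemma over the update rounds yields the theorem.

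\begin{theorem}[Mistake Bound; \citealp{Liao2024}, Theorem 4]\label{thm:main}
Run Ahpatron with $B\geq50$, $U\leq\frac{\sqrt{B}}{4}$, $\lambda=\frac{\sqrt{2}U}{\sqrt{B}}$, $\frac{3U}{\sqrt{B}}<\varepsilon<1$, and $c_t=0.6$ on every round. Then for every sequence $\mathcal{I}_T$ and every $f\in\mathbb{H}$,
\[
|M_T|\leq L_T(f)+\max\left\{\frac{12U}{\sqrt{B}}L_T(f)+\overline{\Delta},\;
\frac{0.9U}{\sqrt{B}}L_T(f)+\frac{\sqrt{B}}{2U}\|f\|^2+\underline{\Delta}\right\},
\]
where
\[
\overline{\Delta}=\frac{\frac{3U}{\sqrt{B}}-\varepsilon}{1-\frac{3U}{\sqrt{B}}}|N_T|,
\qquad
\underline{\Delta}=\frac{\frac{U}{\sqrt{2B}}-\varepsilon}{1-\frac{U}{\sqrt{2B}}}|N_T|.
\]
\end{theorem}

\begin{remark}
The only property of a removal round's new hypothesis that we use is $\|f_{t+1}-f\|\leq1.8U$. The theorem therefore remains true if $f_{t+1}$ is then replaced by any hypothesis of norm at most $0.8U$ on the new active set, even one unrelated to $f_t$ and to the current example.
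\end{remark}

\subsection{Comparison with the Previous Proof}

\citet{Liao2024} handle ordinary update rounds with a regret inequality from their analysis of AVP, the version of Ahpatron without a budget. For removal rounds they derive a second regret inequality, with the three additional terms
\[
\frac{\|f_t-\bar f_t\|^2}{2\lambda}-\langle z_t,f_t-\bar f_t\rangle+\frac{\langle\bar f_t-f_t,f_t-f\rangle}{\lambda}.
\]
They regroup these terms by an identity, estimate the pieces, and sum over the two kinds of rounds. A separate lemma, proved by examining the intervals between removals, bounds the number of removal rounds.

In our proof, the second regret inequality, its three terms, and the regrouping all disappear. One triangle inequality takes their place. We expand one square and take one sum, and the only counting we need is that each example was stored before it was removed.

The estimate is slightly cruder, but the theorem loses nothing. In units of $U^2/(2\lambda)$, the previous proof charges at most $3.2$ per removal and ours charges $3.24$. The constants in the theorem allow any charge up to $3\sqrt{2}-1>3.242$.

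\subsection{A Further Result}

Since our analysis makes no use of the information retained after a removal, it also applies when nothing is retained. The \textit{restarted Perceptron} begins with $f_1=0$ and $S_1=\emptyset$, and acts only after a mistake. If $|S_t|<B$, it stores the example and sets $f_{t+1}=f_t+z_t$. If $|S_t|=B$, it sets $f_{t+1}=0$ and $S_{t+1}=\emptyset$.

\begin{theorem}[Mistake Bound with Restarts]\label{thm:restart}
Let $B\geq1$ and $0<\rho<1$. For every sequence $\mathcal{I}_T$ and every $f\in\mathcal{H}$ with $\|f\|\leq\rho\sqrt{B+1}$, the restarted Perceptron satisfies
\[
|M_T|\leq\frac{1}{1-\rho}\left(L_T(f)+\frac{\|f\|^2}{2\rho}\right).
\]
\end{theorem}

For instance, $|M_T|\leq2L_T(f)+2\|f\|^2$ whenever $\|f\|\leq\frac12\sqrt{B+1}$. This is another deterministic answer to the question of \citet{Dekel2005}. Restarting is a known technique \citep[see][]{Li2024}, and although we have not seen Theorem~\ref{thm:restart} stated, it may be folklore.

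\begin{remark}
An example of \citet{Dekel2005} shows that the norm $\sqrt{B+1}$ cannot be reached. Take instances $\mathbf{u}_1,\ldots,\mathbf{u}_{B+1}$ whose functions $\kappa(\mathbf{u}_i,\cdot)$ are orthonormal, and give them all the label $y=-\mathrm{sign}(0)$. A hypothesis built from at most $B$ of them vanishes on some $\mathbf{u}_i$, so the adversary can force a mistake on every round. Yet $f=y\sum_i\kappa(\mathbf{u}_i,\cdot)$ has norm $\sqrt{B+1}$ and zero loss.
\end{remark}

\section{Conclusion}

We have proved the mistake bound of Ahpatron by the Perceptron argument together with a fixed charge for each removed example. The same charge gives a deterministic bound for every $U<\sqrt{B+1}$. These are worst-case results, and they do not measure the benefit of keeping $\bar f_t$ close to $f_t$. That benefit is the subject of the separate algorithm-dependent bound of \citet[Theorem 6]{Liao2024}, which uses other parameters and is not treated here.

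\appendix

\section{Proof of Lemma~\ref{lem:charge}}

\begin{proof}
By \eqref{eq:update}, we have $\|f_{t+1}-f\|\leq\|\bar f_t+\lambda z_t-f\|$. If $r_t=0$, then $\bar f_t=f_t$ and we are done. If $r_t=B/2$, then $\lambda^2r_t=U^2$. Since $B\geq50$ gives $\lambda\leq0.2U$, the triangle inequality yields
\[
\|f_{t+1}-f\|^2\leq(0.6U+0.2U+U)^2=3.24\lambda^2r_t.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $m=|M'_T|\geq|M_T|$, $n=|N_T|$, $L=L_T(f)$, $R=\sum_tr_t$, and $a=U/\sqrt{B}\leq\frac14$, so that $\lambda=\sqrt2a$. Expanding the square and using $\|z_t\|\leq1$ and $\langle f,z_t\rangle\geq1-\ell_t(f)$, we obtain
\begin{equation}\label{eq:step}
\|f_t+\lambda z_t-f\|^2\leq\|f_t-f\|^2-2\lambda\bigl(1-y_tf_t(\mathbf{x}_t)\bigr)+2\lambda\ell_t(f)+\lambda^2.
\end{equation}
The quantity $1-y_tf_t(\mathbf{x}_t)$ is at least $1$ on $M'_T$ and at least $\varepsilon$ on $N_T$. Insert \eqref{eq:step} into Lemma~\ref{lem:charge} and sum over the $m+n$ update rounds. The squared distances telescope, because the other rounds leave the hypothesis unchanged. As $f_1=0$, this gives
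\begin{equation}\label{eq:sum}
m+\varepsilon n\leq L+\frac{\lambda}{2}(m+n)+\frac{\|f\|^2+3.24\lambda^2R}{2\lambda}.
\end{equation}
It remains to solve for $m$. The two cases below give the two entries of the maximum.

\medskip\noindent\textbf{Case 1}: $R>0$.
Of the $m+n$ examples ever stored, $R$ were removed and at least $B/2$ remain, so $B/2+R\leq m+n$. Since $\|f\|^2\leq U^2=\lambda^2B/2$, the last numerator in \eqref{eq:sum} is at most $3.24\lambda^2(m+n)$. Using $2.12\sqrt2<3$, we get
\[
m+\varepsilon n\leq L+2.12\lambda(m+n)\leq L+3a(m+n).
\]
As $1-3a\geq\frac14$, it follows that
\[
m\leq L+\frac{3a}{1-3a}L+\overline{\Delta}\leq L+12aL+\overline{\Delta}.
\]

\noindent\textbf{Case 2}: $R=0$.
Since $1-\frac{\lambda}{2}=1-\frac{a}{\sqrt2}\geq\frac45$, inequality \eqref{eq:sum} gives
\[
m\leq L+\frac54\left(\frac{a}{\sqrt2}L+\frac{\|f\|^2}{2\sqrt2a}\right)+\underline{\Delta}
\leq L+0.9aL+\frac{\|f\|^2}{2a}+\underline{\Delta}.\qedhere
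\]
\end{proof}

\section{Proof of Theorem~\ref{thm:restart}}

\begin{proof}
Multiplying all hypotheses by $\rho$ changes no prediction, so we may assume that the step is $f_t+\rho z_t$. A restart discards the $B$ stored examples and the current one. Accordingly, let $r_t=B+1$ at a restart and $r_t=0$ otherwise. Each discarded example comes from a different mistake, so $\sum_tr_t\leq|M_T|$.

At a restart, $\|f_{t+1}-f\|^2=\|f\|^2\leq\rho^2r_t$. Hence every $t\in M_T$ satisfies
\[
\|f_{t+1}-f\|^2\leq\|f_t+\rho z_t-f\|^2+\rho^2r_t.
\]
Apply the expansion \eqref{eq:step} with $\rho$ in place of $\lambda$, use $y_tf_t(\mathbf{x}_t)\leq0$, and sum over $M_T$. We obtain
\[
0\leq\|f\|^2-2\rho|M_T|+2\rho L_T(f)+2\rho^2|M_T|,
\]
which rearranges to the stated bound.
\end{proof}

\end{document}
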